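# Target Control of Sparse Random Networks: The Exact Number of Sources and a Sharp Factor e for Path Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MFTP algorithm of Li et al. allocates control sources to a target set $S$ by covering it with disjoint paths and cycles. Such a cover is sufficient for target controllability but not necessary. We determine how many sources can be saved on sparse random directed networks with uniformly random targets, when a source may feed several nodes. The model has independent links, and its expected in- and out-degrees are independent or positively quadrant dependent. It includes Erdős–Rényi (ER) and scale-free (SF) networks. With high probability, the minimum number of sources is exactly the number of targets missed by one maximum matching into $S$. On ER networks with fixed mean degree and fixed target fraction below one, MFTP exceeds this optimum by an explicit factor strictly between $1$ and $e$, and the constant $e$ is best possible. For suitable degree laws with power-law tails, the factor is arbitrarily large.

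## I. Introduction

The number of sources needed for structural control [2] of a whole directed network is given by a maximum matching [3]. Much less is known when only a target set $S$ has to be steered. Murota and Poljak [4] left the graph characterization of this property open. Gao et al. [5] treated directed trees with one input, and studied ER and SF networks numerically with a greedy sequence of matchings.

Li et al. [1] cover $S$ by disjoint paths and cycles and use one source per path. Their maximum flow based target path-cover (MFTP) algorithm minimizes the number of paths, and they present this number as the minimum number of sources. However, one source can steer targets that lie on no common path. This is visible in the trees of [5], and Commault et al. [6] point out that covering conditions of this kind are not necessary. Such examples do not give the true minimum on the random networks tested in [1], or the distance of MFTP from it.

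We answer both questions. Let $\nu(S)$ be the largest number of links with distinct tails and distinct heads, all heads being in $S$. This is the first matching in the greedy procedure of [5]. It is elementary that $|S|-\nu(S)$ sources are necessary.

Theorem 1 shows that this many sources also suffice with high probability, with no error term. It assumes independent links, bounded mean degree, uniformly random targets, and a positive dependence condition that cannot be dropped. Theorem 2 gives the limiting output of MFTP on ER networks. Theorem 3 shows that its ratio to the optimum there has supremum exactly $e$. Theorem 4 constructs degree laws with power-law tails for which no constant bounds the ratio.

Exact criteria were previously known for undirected networks [7] and for generically diagonalizable ones [8]. Our networks belong to neither class, since a single isolated link already gives a Jordan block. The NP-hardness result of [9] concerns sources with restricted attachments. The limit theorems of [10] concern $S=V$. From the literature we take the matching limits of Bordenave, Lelarge and Salez [11] and some known spectral arguments, credited below. The main new step shows that the rank of $CA^k$ loses its largest proportion at the first multiplication by $A$.

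## II. Target Control of Directed Networks

### A. Target controllability

Let $D=(V,E)$ be a directed network with $N$ nodes, and consider

$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,\qquad \mathbf y=C\mathbf x .$$

The entry $a_{ji}$ is the weight of the link $i\to j$, and is zero if there is no such link. The matrix $C$ consists of the rows of the identity indexed by $S$. As in [1], a source may feed several nodes, and the system is *target controllable* if

$$\operatorname{rank}[CB,CAB,\dots,CA^{N-1}B]=|S|. \tag{1}$$

Let $M(A)$ be the least $M\ge1$ for which some $B\in\mathbb R^{N\times M}$ satisfies (1). For each $M$, the existence of $B$ is a Zariski-open condition on the weights. Hence $M(A)$ takes its smallest value, denoted $M^*$, for generic weights. We also consider the matrix $\bar A$ in which all link weights are $1$.

We compare $M^*$ with two numbers.

- The *matching bound* is $L=|S|-\nu(S)$.
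- The *path cover number* $P$ is the least number of paths in a node-disjoint family of paths and cycles covering $S$. A single node counts as a path. MFTP uses $\max\{P,1\}$ sources.

### B. Converting the target controllability problem into a rank problem

Put $d_k=|S|-\operatorname{rank}(CA^k)$. Then $d_0=0$, and $d_1=L$ for generic weights. Let $m(A)$ be the largest geometric multiplicity of a nonzero eigenvalue of $A$, or $0$ if there is none. For $S=V$, the next lemma reduces to the multiplicity formula of [12].

**Lemma 1.** *For every $A$,*

$$\max_{k\ge1}\frac{d_k}{k}\ \le\ M(A)\ \le\ \max\Big\{1,\ m(A),\ \max_{k\ge1}(d_k-d_{k-1})\Big\}. \tag{2}$$

*Proof.* The columns of $CA^jB$ with $j\ge k$ lie in the column space of $CA^k$. There are at most $kM$ other columns in (1). This gives the lower bound.

Now let $M$ be the right side of (2). Let $W$ be the complex row space of $C$, and put

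$$W_k=\{z\in W: zA^k=0\},\qquad U_k=W_kA^{k-1}.$$

Then $\dim W_k=d_k$ and $\dim U_k=d_k-d_{k-1}$. The spaces $U_1,\dots,U_N$ and the left eigenspaces of the nonzero eigenvalues all have dimension at most $M$. So for a generic real $B$, the map $z\mapsto zB$ is injective on each of them.

The space $Q=\{z: zA^jB=0\text{ for all }j\ge0\}$ is invariant under $A$ and contains no eigenvector with nonzero eigenvalue. Hence $A$ is nilpotent on $Q$. Suppose $0\ne z\in Q\cap W$, and take the least $k$ with $zA^k=0$. Then $zA^{k-1}$ is a nonzero vector of $U_k$ annihilated by $B$, a contradiction. Thus $Q\cap W=0$, which is (1). ∎

**Lemma 2** (cf. [13]). *For generic weights, $m(A)\le1$.*

*Proof.* Let $r$ be the largest number of nodes covered by disjoint cycles. The characteristic polynomial is $\lambda^{N-r}$ times a monic polynomial of degree $r$. Put generic weights on one such family of cycles and zero elsewhere. The second factor then has distinct roots, so its discriminant is not identically zero. ∎

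## III. Model Transformation to Independent Layers

By Lemmas 1 and 2, we have $M^*=L$ whenever $L\ge1$ and no increment $d_k-d_{k-1}$ exceeds the first. In this section we verify that condition by replacing $A^k$ with a product of independent matrices.

### A. Preliminary knowledge and definitions

*Random network:* Fix a pair $(w^+,w^-)$ of nonnegative random variables with positive finite means. Each node receives an independent copy, called its out-fitness and in-fitness. Given these, the links $i\to j$ with $i\ne j$ are present independently, with probabilities

$$\min\{1,\,w_i^+w_j^-/N\}. \tag{3}$$

Each node is a target independently with probability $f\in(0,1]$. The fitness law and $f$ stay fixed as $N\to\infty$, and "whp" means with probability tending to one. ER networks of mean degree $\mu$ have $w^+=1$ and $w^-=\mu$. Fitnesses with power-law tails give SF networks.

*Positive dependence:* The pair is positively quadrant dependent if

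$$\Pr(w^+>x,\ w^->y)\ge\Pr(w^+>x)\Pr(w^->y)\quad\text{for all }x,y. \tag{4}$$

This holds for independent fitnesses and for $w^+=w^-$.

*Local convergence:* Graphs converge locally to a random rooted, locally finite tree if the empirical law of their balls of each fixed radius converges to the law of the corresponding ball in the tree. For random graphs we mean convergence in probability. Results on deterministic sequences then apply along almost surely convergent subsequences.

We use the standard branching approximation of (3), see [14], [15]. With directions ignored, $D$ converges locally to a tree. In this tree a node with fitnesses $(a,b)$ has

- a Poisson$(b\,\mathbb Ew^+)$ number of new in-neighbours, whose fitness law is biased by $w^+$;
- a Poisson$(a\,\mathbb Ew^-)$ number of new out-neighbours, whose fitness law is biased by $w^-$.

All these choices and the target marks are independent.

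*Matching limits:* Write $\nu(\Gamma)$ for the matching number of a graph $\Gamma$. Suppose that graphs with $n$ vertices and $O(n)$ edges converge locally to a tree.

**(M1)** [11, Theorem 1 and Section 3.1] The fraction $1-2\nu/n$ tends to $\mathbb E\,x_{\rm root}$. Here $x$ is the largest $[0,1]$-valued solution on the tree of

$$x_v=\Big(1+\sum_{u\text{ child of }v}\Big(\sum_{z\text{ child of }u}x_z\Big)^{-1}\Big)^{-1}, \tag{5}$$

with $0^{-1}=\infty$ and $\infty^{-1}=0$.

**(M2)** [11, Theorem 3] Suppose the graphs are bipartite and the limit is the two-type unimodular Galton–Watson tree with degree generating functions $\Phi_a,\Phi_b$ and finite means. Then the unmatched fraction of side $a$ tends to

$$\max_{0\le t\le1}\Big\{\Phi_a\Big(1-\frac{\Phi_b'(1-t)}{\Phi_b'(1)}\Big)-\frac{\Phi_a'(1)}{\Phi_b'(1)}\big(1-\Phi_b(1-t)-t\Phi_b'(1-t)\big)\Big\}.$$

Apply (M2) to the links entering $S$. The degrees are mixed Poisson, with parameter $w^-\mathbb Ew^+$ at the heads and $fw^+\mathbb Ew^-$ at the tails. Put

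$$\phi(x)=1-(1+x)e^{-x},\qquad q(\beta)=\mathbb E[w^+e^{-\beta w^+}].$$

The substitution $\beta=tf\,\mathbb Ew^-$ shows that $L/N$ converges in probability to

$$\delta=\delta(f)=\max_{0\le\beta\le f\mathbb Ew^-}\big\{f\,\mathbb Ee^{-w^-q(\beta)}-\mathbb E\phi(\beta w^+)\big\}. \tag{6}$$

Taking $\beta=0$ gives $\delta>0$. Condition (4) is not needed here.

### B. From ranks to matchings

The next lemma is the small-eigenvalue argument of Lück [16].

**Lemma 3.** *Fix $\Lambda>1$. Let $H,H'$ be Hermitian $n\times n$ matrices of norm at most $\Lambda$, with $\operatorname{tr}H^j-\operatorname{tr}H'^j=o(n)$ for each $j$. Suppose the product of the nonzero eigenvalues of $H'$ has modulus at least $\Lambda^{-n}$. Then $\dim\ker H\le\dim\ker H'+o(n)$.*

*Proof.* Let $0<\varepsilon<1$. If $\theta n$ eigenvalues of $H'$ have modulus in $(0,\varepsilon)$, then $\varepsilon^{\theta}\Lambda\ge\Lambda^{-1}$. So $\theta\le2\ln\Lambda/\ln(1/\varepsilon)$. Put $\chi(x)=\max\{0,1-|x|/\varepsilon\}$. Uniform approximation of $\chi$ by polynomials gives

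$$\dim\ker H\le\operatorname{tr}\chi(H)=\operatorname{tr}\chi(H')+o(n)\le\dim\ker H'+\theta n+o(n).$$

Let $\varepsilon\to0$. ∎

The relation between rank and matchings on locally tree-like graphs goes back to [11], [17]. We prove the form that we need.

**Lemma 4.** *If bipartite graphs $\Gamma$ on $n$ vertices converge locally to a tree, their $0/1$ biadjacency matrices $Z$ satisfy $\operatorname{rank}Z=\nu(\Gamma)-o(n)$.*

*Proof.* Always $\operatorname{rank}Z\le\nu(\Gamma)$. Deleting the edges at vertices of degree above a large constant changes both sides by at most $\varepsilon n$. We may therefore assume bounded degrees.

With one variable per edge, some minor of order $\nu(\Gamma)$ is a nonzero multilinear polynomial. It cannot vanish at every choice of signs. Hence some signing $Z'$ of $Z$ has rank $\nu(\Gamma)$.

Let $H=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$, and define $H'$ from $Z'$ in the same way. A closed walk in a tree uses each edge an even number of times, so $\operatorname{tr}H^j-\operatorname{tr}H'^j=o(n)$. The product of the nonzero eigenvalues of $H'$ is a nonzero integer. Lemma 3 completes the proof. ∎

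**Lemma 5.** *In the model (3), $m(\bar A)/N\to0$ in probability.*

*Proof.* Suppose $m(\bar A)\ge2\varepsilon N$ along a locally convergent sequence. Delete the links at nodes of total degree above a large constant $\Lambda$. This is a perturbation of rank at most $\varepsilon N$. The resulting matrix $A$ has an eigenvalue $\lambda\ne0$, possibly depending on $N$, of geometric multiplicity at least $\varepsilon N$.

All eigenvalues of $A$ have modulus at most $\Lambda$, and the product of the nonzero ones is a nonzero integer. Thus $\Lambda^{-1/\varepsilon}\le|\lambda|\le\Lambda$.

For a uniformly random signing $A'$ of the links, $\mathbb E\det(A'-\lambda I)=(-\lambda)^N$. Fix a signing with $|\det(A'-\lambda I)|\ge|\lambda|^N$. Form $H,H'$ from $A-\lambda I$ and $A'-\lambda I$ as in Lemma 4. Their closed walks project to closed walks in $D$, with directions ignored and pauses allowed. The signs therefore cancel wherever $D$ is locally a tree.

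Since $H'$ is invertible, Lemma 3 with a larger constant gives $\dim\ker H=o(N)$. This is a contradiction. ∎

### C. From the network to independent layers

The *layered network* has disjoint layers $V_0,V_1,\dots$ of $N$ nodes each. All its nodes receive independent fitness pairs. Links run from $V_j$ to $V_{j-1}$, independently with the probabilities (3). Targets are chosen in $V_0$ with probability $f$. Let $A_j$ be the matrix of the links from $V_j$ to $V_{j-1}$, with a separate indeterminate for every link.

**Lemma 6.** *For each fixed $k$, the three quantities*

$$\tfrac1N\operatorname{rank}(CA^k)\ \ (A\text{ generic}),\qquad \tfrac1N\operatorname{rank}(C\bar A^k),\qquad \tfrac1N\operatorname{rank}(CA_1\cdots A_k)$$

*converge in probability to the same constant $\rho_k=\rho_k(f)$.*

*Proof.* Block elimination shows that

$$Z=\begin{pmatrix}CA_1&&&\\ I&A_2&&\\ &\ddots&\ddots&\\ &&I&A_k\end{pmatrix}$$

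has rank $(k-1)N+\operatorname{rank}(CA_1\cdots A_k)$. Its bipartite support graph $\Gamma$ is obtained from layers $0,\dots,k$ by deleting the non-targets of $V_0$ and splitting each node of an intermediate layer into two adjacent vertices.

The same identity holds with every $A_j$ replaced by $A$. The layers are then copies of $V$, and consecutive layers are joined by the links of $D$.

These two support graphs have the same local limit. Indeed, suppose a ball around $v$ in $D$ is a tree. An exploration of that radius from a copy of $v$ meets each node of $D$ at most once, in the layer determined by the directions along the tree path. It therefore sees the branching tree of Section III-A, restricted to layers $0,\dots,k$. An exploration of the layered network sees the same tree, since each step has the same Poisson law and the same fitness bias.

In both cases, the generic rank of $Z$ lies between its rank at unit weights and $\nu(\Gamma)$. Lemma 4 and (M1) now prove the claim. ∎

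Note that $\rho_0=f$, $\rho_1=f-\delta$, and $\rho_k$ is nonincreasing in $k$.

**Lemma 7.** *Under (4), $\rho_{k+1}\ge\rho_k\rho_1/f$ for every $k\ge1$.*

*Proof.* We may assume that $\rho_k>0$. The proof has four steps.

*1. Rounding.* Replace $w^\pm$ by $\lfloor s\min\{w^\pm,s\}\rfloor/s$. This monotone map preserves (4). Under the natural coupling it deletes on average at most $\varepsilon_sN$ links per layer, where $\varepsilon_s\to0$ as $s\to\infty$. Each deletion changes the rank of a layered product by at most one. So we may assume that the fitnesses take finitely many values.

*2. Thinning.* If each row of a matrix is kept independently with probability $\theta$, the expected rank is at least $\theta$ times the original rank. To see this, count the surviving members of a fixed basis. The same holds for columns. In particular,

$$\rho_1(\theta f)\ge\theta\rho_1(f)\qquad(0<\theta\le1). \tag{7}$$

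*3. A basis with large in-fitnesses.* Let $R=CA_1\cdots A_k$. Its columns are indexed by $V_k$. For a threshold $y$ with $\theta_y=\Pr(w^->y)>0$, put $I_y=\{v\in V_k:w_v^->y\}$. Let $R_y$ consist of the columns in $I_y$.

Condition on the part of the network in layers $0,\dots,k-1$. The triples $(w_v^+,w_v^-,O_v)$ for $v\in V_k$, where $O_v$ is the set of out-neighbours of $v$, are then independent and identically distributed. Ranks of column sets of $R$ are nondecreasing in each $O_v$, since extra link variables can be set to zero.

By (4), the law of $w_v^+$ given $v\in I_y$ dominates its unconditional law. The same is then true of $O_v$ under inclusion. Keeping the columns in $I_y$ therefore gives at least the expected rank obtained by keeping each column on an independent coin of probability $\theta_y$. By Step 2, the conditional expectations satisfy

$$\mathbb E\operatorname{rank}R_y\ge\theta_y\,\mathbb E\operatorname{rank}R .$$

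Changing one triple changes either rank by at most one. By the Efron–Stein inequality, both conditional variances are at most $N$. Hence, whp,

$$\operatorname{rank}R_y\ge\theta_y\rho_kN-o(N).$$

Choose a column basis $T\subseteq V_k$ of $R$ greedily, in order of nonincreasing in-fitness. Then $|T\cap I_y|=\operatorname{rank}R_y$. Only finitely many thresholds matter, so whp

$$|T|=\rho_kN+o(N),\qquad |T\cap I_y|\ge\theta_y\rho_kN-o(N)\quad\text{for all }y. \tag{8}$$

*4. Matching the basis to the next layer.* Let $T'$ contain each node of $V_k$ independently with probability $\rho_k$. It satisfies (8) with equalities. Sort both sets by in-fitness. After discarding $o(N)$ nodes, we can pair $T$ with $T'$ so that each node of $T$ has at least the in-fitness of its partner.

Neither set depends on $V_{k+1}$ or on the links leaving it. Given the two sets and all fitnesses, the in-neighbourhoods of the nodes of $V_k$ are independent, and they increase stochastically with in-fitness. For matchings from $V_{k+1}$ we therefore have

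$$\mathbb E\nu(T)\ge\mathbb E\nu(T')-o(N)=N\rho_1(\rho_k)-o(N).$$

Here $\rho_1(\rho_k)$ is the one-step limit at target density $\rho_k$.

Set the entries of $A_{k+1}$ to $1$ on a maximum matching into $T$, and to $0$ elsewhere. Then $RA_{k+1}$ contains $\nu(T)$ distinct columns of the basis. Its generic rank is thus at least $\nu(T)$. With (7), this gives $\rho_{k+1}\ge\rho_1(\rho_k)\ge(\rho_k/f)\rho_1(f)$. ∎

### D. Equality of the minimum number of sources and the matching bound

**Theorem 1.** *In the model (3), assume (4) and let $0<f\le1$. Then whp*

$$M^*=|S|-\nu(S)\qquad\text{and}\qquad M(\bar A)=|S|-\operatorname{rank}(C\bar A).$$

*Both numbers, divided by $N$, converge in probability to the constant $\delta$ in (6).*

*Proof.* Let $A$ be generic or equal to $\bar A$. By Lemma 6, $d_1/N\to\delta>0$. We show that whp $d_1$ is the largest term on the right of (2).

For fixed $k\ge2$, Lemmas 6 and 7 give

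$$\frac{d_k-d_{k-1}}N\to\rho_{k-1}-\rho_k\le\frac{\rho_{k-1}}f\,\delta\le\Big(1-\frac\delta f\Big)\delta<\delta .$$

This handles the finitely many $k$ with $2\le k\le2/\delta$.

For $k>2/\delta$, the space $U_k$ of Lemma 1 lies in $\{zA^{k-1}:zA^k=0\}$. The dimension of this space is the number of nilpotent Jordan blocks of size at least $k$. So $d_k-d_{k-1}\le N/k<\delta N/2$ for all these $k$ simultaneously.

Finally, $m(A)=o(N)$ by Lemma 2 or Lemma 5. Hence both bounds in (2) equal $d_1$ whp. ∎

Under the assumptions of Theorem 1, the following allocation is optimal whp for generic weights.

1. Compute $L$ by one bipartite matching, in time $O(|V|^{1/2}|E|)$ [18].
2. Draw $B\in\mathbb R^{N\times L}$ with independent Gaussian entries.

An optimal $B$ with at most $|S|$ nonzero entries also exists. A nonzero maximal minor in (1) has degree $|S|$ in the entries of $B$, and it remains a nonzero polynomial if we keep only the variables of one of its monomials.

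Condition (4) cannot be dropped. Let $(w^+,w^-)$ equal $(1,0)$ with probability $1/4$ and $(0,\Omega)$ otherwise, and let $f=1/4$. Then $A^2=0$, so (2) gives $M^*\ge|S|/2=N/8+o(N)$. The expression maximized in (6) is

$$\tfrac1{16}+\tfrac3{16}\exp(-\Omega e^{-\beta}/4)-\tfrac14\phi(\beta).$$

It is below $1/16$ for $\beta\ge5$. On $[0,5]$ its middle term tends to zero uniformly as $\Omega\to\infty$. Thus $\delta\to1/16$, and $M^*>L$ whp when $\Omega$ is large.

## IV. Comparison with MFTP

### A. Illustration in a simple network

Take a path $u_1\to\dots\to u_n$, and attach a target $v_i$ to each $u_i$ by a link $u_i\to v_i$. No path contains two targets, so $P=n$. On the other hand, $A$ is nilpotent and $d_k=\min\{k-1,n\}$ for $k\ge1$. Lemma 1 gives $M^*=1$. This is the effect observed in [5].

To measure it in random networks, we restate the flow problem of [1] as a matching problem. Let $G$ have vertices $v^{\rm out}$ and $v^{\rm in}$ for $v\in V$. It has an *ordinary* edge $u^{\rm out}v^{\rm in}$ for each link $u\to v$, and a *special* edge $v^{\rm out}v^{\rm in}$ for each $v\notin S$.

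**Lemma 8.** *$P=N-\nu(G)$.*

*Proof.* The links of a cover, together with the special edges of the uncovered nodes, form a matching. It misses one in-copy per path. Conversely, given a matching, remove the nodes whose special edges it uses. The remaining nodes include $S$. The matched links partition them into paths and cycles, with one path per unmatched in-copy. ∎

In the model (3), $G$ converges locally to a tree. By (M1), $P/N$ converges in probability to a constant $p$.

### B. Target control in ER networks

For ER networks, (6) reads

$$\delta=\max_{0\le\beta\le f\mu}\big\{f\exp(-\mu e^{-\beta})-\phi(\beta)\big\}. \tag{9}$$

Put $g=1-f$ and

$$F(\alpha,\beta)=fe^{-\alpha-\beta}+\frac{\alpha\beta}{\mu}-(1-e^{-\alpha})(1-e^{-\beta}).$$

**Theorem 2.** *For ER networks with $\mu>0$ and $0<f\le1$, the constant $p$ is the largest value of $F$ over the nonnegative solutions of*

$$\alpha=\mu e^{-\beta}(1-ge^{-\alpha}),\qquad \beta=\mu e^{-\alpha}(1-ge^{-\beta}). \tag{10}$$

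*Proof.* We adapt the analysis of (5) in [11], [17] to two edge types, $o$ (ordinary) and $s$ (special). In the limit tree of $G$, every vertex has a Poisson$(\mu)$ number of ordinary child edges. The root, and every vertex entered by an ordinary edge, also has a special child edge with probability $g$.

For a pair of laws $X=(X_o,X_s)$, let $\Sigma_sX$ be a sum of Poisson$(\mu)$ independent copies of $X_o$. Let $\Sigma_oX$ be such a sum with, independently and with probability $g$, one further term $X_s$. One iteration of (5) maps $X$ to $X'$, where

$$Y_t=\frac1{\Sigma_tX},\qquad X'_t=\frac1{1+\Sigma_tY},\qquad t\in\{o,s\}.$$

The recursion is monotone and continuous. The iterates started from the constant $1$ therefore decrease to the laws of its largest solution. These laws form a fixed point with $\mathbb EX_o=p$.

Put $\beta=\mu\Pr(X_o>0)$ and $\alpha=\mu\Pr(Y_o=\infty)$. Then

$$\alpha=\mu e^{-\beta}\big(1-g\Pr(X_s>0)\big),\qquad \Pr(Y_s=\infty)=e^{-\beta},$$

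$$\Pr(X'_s>0)=e^{-\alpha},\qquad \Pr(X'_o>0)=e^{-\alpha}(1-ge^{-\beta}).$$

Call $X$ *balanced* if the iteration preserves both probabilities of being positive. This happens exactly when $\Pr(X_s>0)=e^{-\alpha}$ and (10) holds.

Let $\psi(x,y)=xy/(1+xy)$ for $y<\infty$, and $\psi(x,\infty)=0$. With independent arguments, define

$$J(X,Y)=\mu\,\mathbb E\psi(X_o,Y_o)+g\,\mathbb E\psi(X_s,Y_s).$$

We evaluate $J$ in two ways, by summing over the terms of $\Sigma_o$. By the Poisson size-bias identity, removing an ordinary term leaves an independent copy of $\Sigma_o$. Removing the special term leaves $\Sigma_s$.

First consider $\Sigma_oY/(1+\Sigma_oY)$ on the event $\Sigma_oY<\infty$. A term $y$ with remaining sum $z$ contributes $\psi(1/(1+z),y)$. Hence

$$\mathbb EX'_o=\Pr(X'_o>0)-J(X',Y).$$

Next, for a term $x$ of $\Sigma_oX$ with remaining sum $z$, the value $\psi(x,1/z)$ is $x/(x+z)$ if $z>0$, and $0$ otherwise. These values add up to $1$ if at least two terms are positive, and to $0$ otherwise. For balanced $X$ this gives

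$$J(X,Y)=1-(1+\beta)\frac\alpha\mu-ge^{-\alpha-\beta}.$$

By (10), $(\alpha+\beta)/\mu=e^{-\alpha}+e^{-\beta}-2ge^{-\alpha-\beta}$. Combining these identities, every balanced $X$ satisfies

$$\mathbb EX'_o=F(\alpha,\beta)+J(X,Y)-J(X',Y). \tag{11}$$

A fixed point is balanced. So (11) shows that $p=F(\alpha,\beta)$ for some solution of (10).

Conversely, take any solution of (10), and start from Bernoulli laws with means $\beta/\mu$ and $e^{-\alpha}$. All iterates are balanced with the same $(\alpha,\beta)$. The first iterate is stochastically below the starting pair, so by monotonicity the iterates decrease. Since $\psi$ is nondecreasing in $x$, (11) gives $\mathbb EX'_o\ge F(\alpha,\beta)$ at every step. These iterates are dominated by those started from $1$. Hence $p\ge F(\alpha,\beta)$. ∎

**Theorem 3.** *For ER networks with $\mu>0$ and $0<f<1$,*

$$fe^{-\mu}<\delta<p\le fe^{1-\mu}. \tag{12}$$

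*In particular, $M^*<P<e\,M^*$ whp. The supremum of $p/\delta$ over $\mu$ and $f$ is $e$.*

*Proof.* We prove three statements. The assertion about $M^*$ then follows from Theorem 1.

*1. The strict inequalities.* The expression in (9) has value $fe^{-\mu}$ and positive derivative at $\beta=0$. So $\delta>fe^{-\mu}$.

Both $P$ and $L$ are additive over weak components. On each component $P\ge L$, because the links of a cover match every target that does not start a path. A component consisting of one link from a non-target to a target has $P=1$ and $L=0$. Counting these components gives $p-\delta\ge fg\mu e^{-4\mu}>0$.

*2. The upper bound.* For $b>0$, put $y(b)=b/(e^b-1)$ and $s(b)=(1+b)/(e^b-1)$. We first show that

$$e^{-s(b)}\le1-y(b). \tag{13}$$

From $e^b-1\ge b+b^2/2$ we get $y/(1-y)\le2/b$. Therefore

$$-\ln(1-y)\le y+\frac{y^2}{2(1-y)}\le y+\frac yb=s(b),$$

which is (13).

Let $(\alpha,\beta)$ solve (10), so that $\alpha>0$. The function $F(\alpha,\cdot)$ is convex, and the first equation of (10) says that $\beta$ minimizes it. It is therefore enough to find one point where this function is at most $fe^{1-\mu}$. Put $t=\mu-1-\alpha$.

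a) If $t\le0$, then $F(\alpha,0)=fe^{-\alpha}\le fe^{1-\mu}$.

In the remaining cases write $a=\alpha/\mu=e^{-b}$, where $b>0$.

b) Suppose $t\ge b$. The function $z\mapsto e^{-az}-e^{1-z}$ is largest at $z=(1+b)/(1-a)$, where it equals $(1-a)e^{-s(b)}$. By (13), this is at most $1-a-ab$. Taking $z=\mu$ and using $\alpha+b\le\mu-1$, we obtain

$$F(\alpha,b)=e^{-a\mu}-(1-a-ab)-ge^{-\alpha-b}\le e^{1-\mu}-ge^{1-\mu}=fe^{1-\mu}.$$

c) Suppose $0<t<b$. Then $\alpha e^t<\mu=1+t+\alpha$, so $\alpha<s(t)$. The function

$$h(z)=\frac z{1-e^{-z}}=\frac z2+\frac z2\coth\frac z2$$

is convex, with $h(0)=1$. Hence $\eta(z)=1+t+z-h(z)h(t)$ is concave. We have $\eta(0)=1-y(t)>0$, and (13) gives

$$\eta(s(t))=s(t)\,e^t\Big(1-\frac{y(t)}{1-e^{-s(t)}}\Big)\ge0 .$$

So $\eta(\alpha)\ge0$, that is, $\alpha t/\mu\le(1-e^{-\alpha})(1-e^{-t})$. Therefore $F(\alpha,t)\le fe^{-\alpha-t}=fe^{1-\mu}$.

Theorem 2 now gives $p\le fe^{1-\mu}$.

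*3. Sharpness.* Let $\mu<1$. Consider the targets that lie on no cycle and cannot be reached from another target. In any cover they lie on distinct paths. The expected number of nodes on cycles is $O(1)$. The expected number of paths between two distinct targets is at most $Nf^2\sum_{\ell\ge1}\mu^\ell$. Thus

$$p\ge f-\frac{f^2\mu}{1-\mu}.$$

By (9), $\delta\le f\exp(-\mu e^{-f\mu})$. Hence $\liminf_{f\to0}p/\delta\ge e^\mu$. Let $\mu\uparrow1$. ∎

The table gives rounded values of the formulas at $\mu=1$, one of the mean degrees tested in [1].

| Target fraction $f$ | Optimum $\delta$ | MFTP $p$ | Ratio |
|---|---|---|---|
| 0.01 | 0.00369 | 0.00901 | 2.44 |
| 0.1 | 0.0375 | 0.0738 | 1.97 |
| 0.5 | 0.203 | 0.274 | 1.35 |
| 1 | 0.456 | 0.456 | 1 |

The experiments in [1] suggest that about $fN_D$ sources are needed, where $N_D$ is the number needed for the whole network. On ER networks the limiting optimum is strictly smaller for every $\mu>0$ and $0<f<1$. Indeed, a maximizer $\beta$ in (9) is positive, so

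$$\delta(f)\le f\delta(1)-(1-f)\phi(\beta)<f\delta(1).$$

### C. Target control in networks with power-law tails

**Theorem 4.** *Let $f=0.1$. For every $\gamma>2$ and $K>0$ there are independent fitnesses $w^+,w^-$, both with tails asymptotic to positive multiples of $x^{1-\gamma}$, such that $P\ge KM^*$ whp.*

*Proof.* Let $\xi,\xi'$ be independent, each with tail $x^{1-\gamma}$ for $x\ge1$. Put $w^-=1+\xi'/(10\,\mathbb E\xi')$, so that $w^-\ge1$ and $\mathbb Ew^-=1.1$. Independently, call a node a *hub* with probability $0.08$. Let $w^+=\Omega\xi$ for a hub and $w^+=1/2$ otherwise. Theorem 1 applies. It remains to show that $p$ is bounded below while $\delta\to0$ as $\Omega\to\infty$.

In an optimal cover, all but at most $P$ targets end a segment that begins at the preceding target on the same path or cycle. These segments are disjoint once their final positions are removed. So the number of segments containing a link that leaves a hub is at most the number of hubs.

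Every other segment is a cycle or a path between two targets, and all its links leave non-hubs. Put $\kappa=0.92\cdot0.5\cdot1.1=0.506$. The expected number of such cycles and paths in $D$ is at most $O(1)+Nf^2\kappa/(1-\kappa)$, which is below $0.011N$ for large $N$. Hence, for every $\Omega$,

$$p\ge0.1-0.08-0.011=0.009 .$$

Now consider (6). If $\beta\Omega\ge5$, then

$$\mathbb E\phi(\beta w^+)\ge0.08\,\phi(5)+0.92\,\phi(\beta/2)>0.076+0.92\,\phi(\beta/2).$$

The first term in (6) is at most $0.1\exp(-0.46e^{-\beta/2})$, which is below $0.076$ for $\beta\le1$. For $\beta\ge1$, the displayed bound exceeds $0.1$. So the expression in (6) is negative whenever $\beta\Omega\ge5$.

If $\beta\Omega\le5$, then $q(\beta)\ge0.08\,\Omega\,\mathbb E[\xi e^{-5\xi}]$. Therefore

$$0<\delta\le0.1\exp\big(-0.08\,\Omega\,\mathbb E[\xi e^{-5\xi}]\big)\longrightarrow0\qquad(\Omega\to\infty).$$

Choose $\Omega$ with $p/\delta>K$. ∎

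## V. Discussions and Conclusion

For sparse random networks satisfying (4), with uniformly random targets, one bipartite matching gives the exact minimum number of sources whp. It has the same worst-case running time as MFTP. On ER networks it saves a linear number of sources whenever $f<1$. The limiting ratio can be arbitrarily close to $e$, and no allocation achieves a larger one. With suitably placed hubs, the ratio is unbounded.

These results concern the rank condition (1), fixed mean degree, and networks without self-loops. They do not bound the control energy, and they do not apply when each source must be attached to a single node. Growing mean degree and targets chosen using the topology are not covered.
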